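\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\SP}{\mathrm{SP}}
\newcommand{\regen}{\mathrm{regen}}
\newcommand{\attspan}{\mathrm{attSpan}}
\newcommand{\idsc}{\mathrm{idealSc}}
\newcommand{\score}{\mathrm{sc}}
\newcommand{\plist}{\mathcal{P}}

\begin{document}
\title{One List Suffices: A Short Proof of the Steemit Convergence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  Steemit ranks posts by votes whose effect depends on the voter's stake and on
  a budget that is spent by voting and refills over time. Kiayias, Livshits,
  Monteoliva Mosteiro and Thyfronitis Litos modelled this process and determined
  when honest voting sorts every list of posts by quality. Assuming at least two
  players and two posts, some positive stake, and votes that are sensitive to
  the voters' opinions, this happens exactly when all stakes are equal and the
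  budget has time to refill between votes. Otherwise even the top post can be
  wrong. Their proof of the negative part is a case analysis with nine
  counterexamples. We give a short, self-contained proof of the whole theorem,
  in which the negative part needs one counterexample, two voting rounds and one
  estimate of a score difference.
\end{abstract}

\section{Introduction}
  A platform without moderators has to let its users decide which posts are
  shown first. On Steemit they do so by voting, and two quantities govern the
  effect of a vote. One is the voter's stake, called Steem Power. The other is
  her Voting Power, a budget that drops with each vote and then slowly recovers.
  It is natural to ask whether the resulting order reflects the opinion of the
  community, at least when everybody votes sincerely.

  Kiayias, Livshits, Monteoliva Mosteiro and Thyfronitis Litos~\cite{puff}
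  answered this question in a round-based model. Outside degenerate parameter
  values, equal stakes together with sufficiently many rounds guarantee a
  perfectly sorted list, and if either condition fails then the best post need
  not finish first. Most of their proof is devoted to the second assertion. It
  uses three lists of posts for unequal stakes and six for a shortage of rounds.
  The choice among them depends, among other things, on how many posts a player
  can see, on whether a vote exhausts her Voting Power and on the parity of the
  number of players.

  \medskip\noindent\textbf{Our Contributions.}
  We reprove the theorem (Theorem~\ref{thm:main} below) without this case
  analysis and without using any result of~\cite{puff}. Three observations make
  this possible.
  \begin{itemize}
    \item[i)] The first gap in the honest voting schedule is a shortest one. A
    shortage of rounds is therefore felt at the second vote, and later votes
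    need not be examined.
    \item[ii)] Unequal stakes and reduced Voting Power can be treated together.
    Let $\sigma$ be the ratio of the smallest stake to the largest, and let
    $\theta$ be the Voting Power available for the second vote after a first
    vote of full weight. A single list, depending only on $\sigma+\theta$, is
    ranked wrongly whenever $\sigma+\theta<2$.
    \item[iii)] On this list, the attention span affects the first two choices
    of only one player, and the same bounds on her votes hold in either order.
  \end{itemize}
  We assume at least two players and two posts. The positive statement also
  needs positive stakes and a positive coefficient $a$ for the weight of a vote,
  as it is false otherwise. Posts of equal score keep their order.
  Remark~\ref{rem:ideal} and Appendix~\ref{app:procs} relate our conventions to
  the text of~\cite{puff}.

\section{Related Work}
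  The model, the theorem and its corollary are due to~\cite{puff}. Our count of
  cases and all references to its proof concern the arXiv version. That work
  builds on the models of user-generated content of Ghosh and
  McAfee~\cite{ghosh} and of Askalidis and Stoddard~\cite{askalidis}. Steemit has
  also been studied empirically, for instance by Li and Palanisamy~\cite{li}. We
  know of no proof of the theorem other than that of its authors.

  We borrow two ideas from that proof. Our argument for the positive statement
  is theirs, written more briefly. The shape of our counterexample, a weaker post
  followed by a stronger one and then by posts that nobody likes, is also theirs.
  The closest instances are their first list for unequal stakes, which they
  attribute to Heng Guo, and their last list, for two players with equal stakes.
  In both, only two players have nonzero opinions. What we add are observations
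  i)--iii), which show that one list of this shape covers every case. In
  particular, the proof in~\cite{puff} follows the execution up to the first
  vote cast with reduced Voting Power when all weights are full, and treats the
  index of that vote as unknown. By i), this index is always $2$ when rounds are
  in short supply and there is more than one of them.

\section{Model}
  We recall the model of~\cite{puff} in the case where all players are honest.
  \begin{itemize}
    \item We write $[n]=\{1,\dots,n\}$, and $\plist[i]$ for entry $i$ of a list
    $\plist$.
    \item There are $N\ge2$ players $u_1,\dots,u_N$, $M\ge2$ posts and $R\ge1$
    rounds.
  \end{itemize}

  \subsection{Post list}
    \begin{definition}[Post, Ideal Score]
      A post $p$ carries a vector $(l_1,\dots,l_N)\in[0,1]^N$, where $l_i$ is its
      \emph{likability} for $u_i$. Its \emph{ideal score} is
      $\idsc(p)=l_1+\dots+l_N$.
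    \end{definition}

    \noindent Different posts may carry the same vector. Authorship has no effect
    on honest voting, so we leave it out.

    \begin{definition}[$t$-Ideal Post Order]
      \label{def:ideal}
      A list $\plist$ of $M$ posts is \emph{$t$-ideal} if
      $\idsc(\plist[i])\ge\idsc(\plist[j])$ whenever $i\in[t]$ and $i<j\le M$.
    \end{definition}

    \begin{remark}
      \label{rem:ideal}
      Thus a $1$-ideal list starts with a best post, and an $M$-ideal list is
      fully sorted. These are the meanings used throughout the proof
      in~\cite{puff}. The formula printed in Definition~4 there also restricts
      $j$ to $[t]$. This changes nothing for $t=M$, but read literally it would
      make every list $1$-ideal.
    \end{remark}

  \subsection{Post Voting System}
    \begin{definition}[Steemit system]
      \label{def:steemit}
      The parameters are reals $a,b\ge0$ and $\regen$ with $0<\regen<a+b<1$, an
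      integer $\attspan\ge1$, and a \emph{Steem Power} $\SP_i\ge0$ for each
      player. The \emph{voting rounds} $1=r_1<r_2<\cdots$ are all $R$ rounds if
      $R<M$. If $R\ge M$, they are
      \[
        r_j=1+\left\lfloor(j-1)\frac{R-1}{M-1}\right\rfloor,\qquad j\in[M]\enspace.
      \]
      The input is a list of $M$ posts. Every post $p$ starts with score
      $\score(p)=0$ and every player with \emph{Voting Power} $1$. Each round has
      three steps.
      \begin{enumerate}
        \item Each player's Voting Power $v$ becomes $\min\{1,v+\regen\}$.
        \item In a voting round, each player $u_i$ looks at the first $\attspan$
        posts for which she has not yet voted, or all of them if fewer remain.
        She votes for the one she likes most, taking the earliest in case of a
        tie. If her Voting Power is $v$ and the post has likability $w$ for her,
        she \emph{spends}
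        \[
          c(v,w)=\min\{v,\;avw+b\}\enspace.
        \]
        Her Voting Power falls by $c(v,w)$ and the score of the post rises by
        $\SP_i\,c(v,w)$. We call $w$ the \emph{weight} of the vote.
        \item The list is sorted by decreasing score. Posts of equal score keep
        their relative order.
      \end{enumerate}
    \end{definition}

    \begin{definition}[Convergence under honesty]
      The system \emph{$(N,R,M,t)$-converges} if, for every input list of $M$
      posts, the list after round $R$ is $t$-ideal.
    \end{definition}

    \begin{theorem}[Kiayias et al.~\cite{puff}]
      \label{thm:main}
      Let $N,M\ge2$, $R\ge1$ and $K=\left\lceil\frac{a+b}{\regen}\right\rceil$.
      \begin{enumerate}
        \item If two players have different Steem Power, then Steemit does not
        $(N,R,M,1)$-converge.
        \item Suppose that every player has Steem Power $s$.
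        \begin{enumerate}
          \item If $R-1\ge(M-1)K$ and $a,s>0$, then Steemit
          $(N,R,M,M)$-converges.
          \item If $R-1<(M-1)K$, then Steemit does not $(N,R,M,1)$-converge.
        \end{enumerate}
      \end{enumerate}
    \end{theorem}

    \noindent\emph{Proof Sketch.}
    In Statement~2(a) every vote is cast with Voting Power $1$, so the final
    score is an increasing affine function of the ideal score. In the other two
    statements $\sigma+\theta<2$, so we can choose $x\in(\frac12,1]$ with
    $(\sigma+\theta)x<1$. The first post has likability $1$ for a richest player.
    The second has likability $x$ for her and for a poorest player. All other
    likabilities are $0$. The second post is the better one, as $2x>1$. However,
    one of its two supporters is discounted by $\theta$ and the other by
    $\sigma$, and so it never overtakes the first.

    \medskip
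    The complete argument is in Appendix~\ref{app:proof}.

    \begin{remark}
      The conditions $M\ge2$ and, in Statement~2(a), $a,s>0$ are left implicit
      in~\cite{puff}. They cannot be dropped: a list with one post is always
      ideal, and for $as=0$ even $1$-convergence fails
      (Remark~\ref{rem:degenerate}).
    \end{remark}

    \begin{corollary}[\cite{puff}]
      Let $a=0.02$, $b=0.0001$, $\regen=1/144000$ and $R=201600$, the values
      given in~\cite{puff} for the Steem blockchain, and let $N,M\ge2$. If all
      Steem Powers are equal and positive and $M\le70$, the system
      $(N,R,M,M)$-converges. If they are not all equal, or if $M>70$, it does not
      $(N,R,M,1)$-converge.
    \end{corollary}

    \noindent Indeed, here $K=2895$ and $69K\le R-1<70K$.

\section{Summary and Future Work}
  Unequal stakes and a shortage of rounds are both instances of the inequality
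  $\sigma+\theta<2$. Under this inequality, the opinions of two players on two
  posts suffice to keep the best post from the top, and the outcome is settled
  within two voting rounds. Our list is a worst-case construction. It leaves open
  how often, and by how much, the top post is wrong when likabilities are random,
  as in the simulations of~\cite{puff}.

\appendix
\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}
  We use two immediate facts. First, $c$ is nondecreasing in both arguments and
  $c(1,w)=aw+b$, so no vote spends more than $a+b$. Second, an integer $n$
  satisfies $n\cdot\regen\ge a+b$ if and only if $n\ge K$. In particular,
  $K\ge2$.

  \subsubsection*{Statements 1 and 2(b).}
  Number the players so that $\SP_1$ is the largest Steem Power and $\SP_2$ the
  smallest. Put
  \[
    \sigma=\SP_2/\SP_1\enspace,\qquad
    \theta=\min\{1,\;1-a-b+(r_2-1)\,\regen\}\enspace,
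  \]
  with $\sigma=1$ if $\SP_1=0$ and $\theta=0$ if $R=1$. Both numbers lie in
  $[0,1]$. In Statement~1 we have $\sigma<1$. In Statement~2(b) we have
  $\theta<1$, because for $R\ge2$
  \[
    r_2-1=\max\left\{1,\left\lfloor\frac{R-1}{M-1}\right\rfloor\right\}<K\enspace.
  \]
  So $\sigma+\theta<2$ in both, and $x=2/(2+\sigma+\theta)$ satisfies
  $\frac12<x\le1$ and $(\sigma+\theta)x<1$. Let the input consist of the posts
  \[
    p=(1,0,0,\dots,0)\enspace,\qquad q=(x,x,0,\dots,0)\enspace,
  \]
  in this order, followed by $M-2$ posts whose likabilities are all $0$. As
  $2x>1$, the post $q$ is the only one of maximum ideal score. It suffices to
  show that $q$ finishes below $p$.

  In round $1$, every player other than $u_2$ votes for $p$, since $p$ comes
  first and she likes no post more. Player $u_2$ votes for $p$ or for $q$.
  Afterwards $\score(p)\ge\SP_1(a+b)\ge\score(q)$ and all other scores are $0$, so
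  the list is unchanged. If $R=1$, we are done.

  Otherwise, in round $r_2$ each player has exactly one of $p,q$ left. It is the
  first post she looks at and all later ones have likability $0$, so she votes
  for it. From then on the scores of $p$ and $q$ do not change. In this round
  $u_1$ votes with Voting Power exactly $\theta$, having spent $a+b$ on her first
  vote. Both votes of $u_2$ are cast with Voting Power in $[\theta,1]$, whichever
  comes first. Writing $\beta=\min\{\theta,b\}$, the amounts spent are therefore
  as follows.
  \[
    \renewcommand{\arraystretch}{1.25}
    \begin{array}{l@{\qquad}l@{\qquad}l}
      \text{player} & \text{spent on }p & \text{spent on }q\\ \hline
      u_1 & a+b & c(\theta,x)\le a\theta x+\beta\\
      u_2 & \text{at least }c(\theta,0)=\beta & \text{at most }c(1,x)=ax+b\\
      u_i,\ i\ge3 & b & \text{at most }c(1,0)=b
    \end{array}
  \]
  Weighting the rows by Steem Power and using $\SP_2=\sigma\,\SP_1$, we obtain
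  \begin{equation}
    \label{eq:gap}
    \score(p)-\score(q)\ \ge\
    \SP_1\Bigl(a\bigl(1-(\sigma+\theta)x\bigr)+(1-\sigma)(b-\beta)\Bigr)\ \ge\ 0
    \enspace.
  \end{equation}
  Hence $q$ never overtakes $p$, and the final list is not $1$-ideal.

  \subsubsection*{Statement 2(a).}
  Here $(R-1)/(M-1)$ is at least the integer $K$, so there are $M$ voting rounds
  and consecutive ones are at least $K$ apart. A vote spends at most
  $a+b\le K\cdot\regen$, so by induction every vote is cast with Voting Power
  $1$. Each player votes $M$ times, hence once for each post. The final score of
  a post $p$ with likabilities $l_1,\dots,l_N$ is thus
  \[
    \score(p)=\sum_{i=1}^{N}s\,(a\,l_i+b)=sa\cdot\idsc(p)+sNb\enspace.
  \]
  Since $sa>0$, a list sorted by score is sorted by ideal score. \qed

  \begin{remark}
    \label{rem:degenerate}
    If $a\,\SP_1=0$, then~\eqref{eq:gap} holds with $x=1$, whatever $\sigma$ and
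    $\theta$ are. The same argument then shows that the system does not
    $(N,R,M,1)$-converge for any $R$.
  \end{remark}

\section{The procedures of the original model}
\label{app:procs}
  In~\cite{puff} the system is specified through interactive Turing machines and
  four procedures, \textsc{Init}, \textsc{Aux}, \textsc{HandleVote} and
  \textsc{Vote}. Definition~\ref{def:steemit} describes their honest execution.
  Four points deserve comment.
  \begin{itemize}
    \item \emph{Activations.} There, an environment activates the players once
    per round, in an order of its choice. The list is sorted only at the end of a
    round, and a vote depends only on the list, the round number and the voter's
    own history. All activation orders thus give the same result.

    \item \emph{Regeneration.} The constraint $\lceil(a+b)/\regen\rceil>1$
    of~\cite{puff} is our $0<\regen<a+b$. The regeneration line of
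    \textsc{HandleVote} is printed with $\max$ in place of $\min$. We follow the
    text and the proof of~\cite{puff}, both of which cap Voting Power at $1$.

    \item \emph{Choice of post.} \textsc{Vote} selects the first of the most
    liked visible posts, as we do. Copies of a post count as separate posts, as
    they do in the proof in~\cite{puff}.

    \item \emph{Equal scores.} The sorting routine is not specified
    in~\cite{puff}, but the proof there assumes that a post does not move up
    before it has received a vote. When $a\,\SP_1>0$, this weaker rule is enough
    for our proof too. Indeed, $\sigma x<1$ then gives
    $\score(p)\ge\SP_1(a+b)>\SP_2(ax+b)\ge\score(q)$ after round~$1$, and the
    last inequality in~\eqref{eq:gap} is strict. The tie rule is then needed only
    to keep the $M-2$ unvoted posts below $q$ before the second vote.
  \end{itemize}

\end{document}
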